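# Recovering Random Directed Peer Networks from Outcomes Alone: A Convex Program and the Required Panel Length under Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a directed peer network among $N$ agents from outcomes alone, with latent factors and unknown error variances. Pairs of agents link independently with unknown, heterogeneous probabilities. Expected degrees are of a common order $d$, and peer effects are positive, stable, and of order $1/d$. With high probability, thresholding followed by one semidefinite program recovers the network, the variances, and the factor structure exactly from the covariance matrix. It suffices that $1/d$, the link probabilities, and $d$ times the largest leverage of the loadings lie below a fixed inverse power of $\log N$. Degrees may therefore be nearly proportional to $N$. With Gaussian shocks and boundedly many factors whose loadings are bounded and evenly spread, a convex penalized likelihood estimates the network consistently from $d^3$ periods, up to logarithmic factors. No estimator does so throughout this class with $o(d^3)$ periods, although about $d^2$ periods reveal which pairs are linked.

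## 1 Introduction

Empirical work on peer effects needs to know who influences whom, and most datasets do not record this. Manresa (2016) and de Paula, Rasul and Souza (2025) recover the network from panels with exogenous, time-varying covariates. Griffith and Peng (2021) ask for more: to recover it from the covariance of outcomes alone, when agents are also exposed to latent common factors.

Their work leaves three problems open. First, covariance is symmetric and influence is not. Their argument passes over this distinction, and their identification theorem fails as stated (Section 2.4). Second, their penalized likelihood is non-convex, with no guarantee that their algorithm finds the network. Third, their main simulations use a million periods, and it is not known how many are needed.

This paper addresses all three problems for networks with independent dyads, expected degrees of a common order $d$, and positive, stable peer effects of order $1/d$. We require $d$ to exceed a power of $\log N$ and each link probability to be below an inverse power of $\log N$. The factors must be spread over somewhat more than $d$ agents. The link probabilities are unknown and may depend on location, group membership, or the factor loadings themselves.

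Our main identification result shows that a convex program solves the problem exactly, with high probability. We write the precision matrix as a sum of positive semidefinite blocks, one per neighborhood, minus a factor term, and we minimize a weighted trace. No rank constraint is imposed. Nonetheless every block of the solution has rank one, and it is the structural equation of the corresponding agent.

The same formulation makes the Gaussian likelihood convex. With boundedly many pervasive factors, the resulting estimator is consistent once the number of periods $T$ exceeds $d^3$ by a logarithmic factor, even if $T$ is far below $N$. A lower bound shows that the power three cannot be improved. Finding the linked pairs takes only about $d^2$ periods, so the expensive step is learning the direction of influence.

Three features distinguish these results. First, they do not rely on zeros of the sparse part of the precision matrix. Griffith and Peng need most pairs of agents to influence no common third agent, which fails in a homogeneous random network once $d\gg\sqrt N$. We allow $d$ up to $N$ divided by a power of $\log N$. Second, we impose no genericity condition on the weights, so the equal-weight linear-in-means model is covered. Third, identification allows a growing number of factors of any strength, including a separate shock for each of many unobserved groups.

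Our work is related to covariance-based analyses of peer effects (Graham, 2008; Rose, 2017; Battaglini et al., 2021) and to the literature on learning structural equations. Chandrasekaran, Parrilo and Willsky (2012) separate a sparse precision matrix from a low-rank term by convex optimization, which yields an undirected graph. Rayas, Anguluri and Dasarathy (2022) obtain a convex estimator when the coefficient matrix is symmetric and the error covariance is known. Other tractable methods use acyclicity (Ghoshal and Honorio, 2018), non-Gaussian shocks (Lacerda et al., 2008), or a sparse random mixing matrix (Abrahamsen and Rigollet, 2018). For Gaussian models with feedback, Ghassami et al. (2020) and, with latent variables, Khorasani et al. (2026) show that global minimizers of a non-convex score recover an equivalence class when $N$ is fixed. We know of no earlier exact convex recovery result for asymmetric networks with both feedback and latent factors.

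Our method borrows the lifting of Candès, Strohmer and Voroninski (2013) and the trace criterion of minimum trace factor analysis (see Saunderson et al., 2012). The proof builds a dual certificate by successive corrections, as in Gross (2011). Each of our corrections depends on the entire network, so no fresh randomness is available between rounds. We handle this with a one-block decoupling inequality of the kind studied by O'Donnell and Zhao (2016).

Section 2 sets out the model, Section 3 gives the identification result, and Section 4 treats two special cases. Section 5 covers estimation, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Model Set-up

### 2.1 Base

The outcomes of $N$ agents in period $t$ satisfy

$$y_t=\Gamma y_t+\eta f_t+u_t. \tag{1}$$

Here $\Gamma_{ij}$ is the effect of $j$ on $i$. The network is drawn once and does not change over time. We write $\ell=\log N$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The constant $M\ge2$ is fixed, while $d$ may vary with $N$.

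Let $G$ be a random matrix with zero diagonal, and call $\omega_{ij}=(G_{ij},G_{ji})$ a *dyad*. Agents $i$ and $j$ are *linked* if $\omega_{ij}\ne0$. Let $\chi_{ij}$ indicate this event, with $\chi_{ii}=0$, and put $p_{ij}=\mathbb E\chi_{ij}$.

**Assumption 1.** The dyads $\omega_{ij}$, $i<j$, are independent, and:

[1] each $G_{ij}$ is zero or lies in $[1/(Md),\,M/d]$;

[2] for each $i$, $\sum_jp_{ij}\le Md$ and $\beta_i:=\sum_j\mathbb EG_{ij}\in[1/M,\,1-1/M]$;

[3] $\|(I-\mathbb EG)^{-1}\|\le M$;

[4] $\Gamma=\Theta G$, where either $\Theta=I$, or $\Theta$ is the diagonal matrix that rescales each nonzero row $i$ to sum to $\beta_i$.

The dyads need not be identically distributed, and the two entries of a dyad may be dependent. Links can thus be one-way or reciprocal, with equal or unequal weights. Part [3] is a stability condition, and Part [4] makes row normalization optional.

### 2.2 Latent Factor Structure

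**Assumption 2.**

[1] The loading matrix $\eta$ is non-random and $N\times R$, with unknown rank $R\ge0$.

[2] Given the network, $f_t$ and $u_t$ are uncorrelated with mean zero. Their variances are $I_R$ and a non-random $U=\operatorname{diag}(\sigma_i^2)$, where $\sigma_i^2\in[1/M,M]$.

We measure the concentration of the factors by the largest *leverage*,

$$\mu=\max_i\ \max_{0\ne x\in\operatorname{col}(\eta)}x_i^2/\|x\|^2,$$

with $\mu=0$ if $R=0$. For evenly spread loadings, $\mu$ is of order $R/N$. The next assumption involves a large absolute constant $c_0$, fixed in the Appendix.

**Assumption 3.** [1] $d\ge\ell^{c_0}$. [2] $p_{ij}\le\ell^{-c_0}$ for all $i,j$. [3] $\mu d\le\ell^{-2c_0}$.

All probabilistic results below hold for $N$ above a threshold that depends only on $M$.

### 2.3 What is Observed

For identification, the researcher observes only the covariance matrix $\Sigma$ of $y_t$ given the network. Let $A=I-\Gamma$, and write $a_i$, $\gamma_i$, $g_i$ for the $i$th rows of $A$, $\Gamma$, $G$ as column vectors. The Woodbury formula gives

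$$K:=\Sigma^{-1}=\sum_i\sigma_i^{-2}a_ia_i'-L^0,\qquad L^0=A'U^{-1}\eta\,(I_R+\eta'U^{-1}\eta)^{-1}\eta'U^{-1}A. \tag{2}$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{col}(A'U^{-1}\eta)$, the range of $L^0$. For $i\ne j$,

$$K_{ij}=-\frac{\Gamma_{ij}}{\sigma_i^2}-\frac{\Gamma_{ji}}{\sigma_j^2}+\sum_k\frac{\Gamma_{ki}\Gamma_{kj}}{\sigma_k^2}-L^0_{ij}. \tag{3}$$

The two directions of a link enter the leading terms only through a weighted sum.

### 2.4 The Direction of a Link: A Simple Example

Let $U=I$, and let $\Gamma_{12}=\gamma\neq0$ be the only nonzero peer effect. Consider a second model whose only nonzero effect is $\tilde\Gamma_{21}=\gamma/(1+\gamma^2)$, with $\tilde\sigma_1^2=1+\gamma^2$, $\tilde\sigma_2^2=1/(1+\gamma^2)$, and all other variances equal to one. Without factors, both models give the first two agents variances $1+\gamma^2$ and $1$ and covariance $\gamma$. With factors, the models remain equivalent if $\tilde\eta=(I-\tilde\Gamma)(I-\Gamma)^{-1}\eta$.

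For one factor and large $N$, both networks meet the density and degree conditions of Griffith and Peng (2021, Theorem 1). Those conditions therefore do not imply identification. The gap is in their Lemma 1, which treats the asymmetric matrix $A'U^{-1/2}$ as the positive definite square root of $A'U^{-1}A$. Upper bounds on density cannot repair this. Our argument uses the fact that each agent has many peers.

## 3 Identification

### 3.1 Definitions

Let $\mathcal N_i$ be the set of agents linked to $i$, let $\mathcal N_i^+=\mathcal N_i\cup\{i\}$, and let $S=\{(i,j):j\in\mathcal N_i^+\}$. These sets carry no information about direction. For a matrix $Y$, $Y_S$ sets the entries outside $S$ to zero.

**Definition 1.** A *decomposition* $(X,L)$ consists of positive semidefinite $N\times N$ matrices $X_1,\dots,X_N,L$, where $X_i$ vanishes outside $\mathcal N_i^+\times\mathcal N_i^+$. Let $X_i^\circ$ be $X_i$ with row and column $i$ set to zero. For $\kappa>1$, define

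$$K(X,L)=\sum_iX_i-L,\qquad J(X,L)=\sum_i\operatorname{tr}X_i^\circ+(\kappa-1)\operatorname{tr}L.$$

The true decomposition is $(X^0,L^0)$, where $X_i^0=\sigma_i^{-2}a_ia_i'$. There, the first part of $J$ is the ridge penalty $\sum_i\|\gamma_i\|^2/\sigma_i^2$.

### 3.2 Matrix Decomposition Lemma

Consider the semidefinite program

$$\min\ J(X,L)\quad\text{over decompositions with }K(X,L)=K. \tag{4}$$

**Definition 2.** A symmetric matrix $W$ is a *certificate* with constant $c>0$ if:

[1] $(AW)_S=I$;

[2] $x'Wx\ge c\|x\|^2$ for every $i$ and every $x$ supported on $\mathcal N_i$;

[3] $W=\kappa\Pi+W_\perp$, where $W_\perp\Pi=0$ and $\|W_\perp\|\le\kappa/2$.

Parts [1] and [2] say that $W$ acts as a covariance matrix on each $\mathcal N_i^+$, under which regressing $i$ on her neighbors returns exactly $\gamma_i$. Simultaneity denies this property to $\Sigma$. The certificate has more freedom because it need only be positive definite one neighborhood at a time.

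**Lemma 1.** If $A$ is invertible, $\mu<1$, and a certificate exists, then $(X^0,L^0)$ is the unique solution of (4).

*Proof.* See Appendix. □

### 3.3 Neighborhoods and Certificates

Program (4) takes the neighborhoods as given. They can be read from the sizes of the entries in (3).

**Lemma 2.** Under Assumptions 1–3, with probability at least $1-N^{-2}$, $A$ is invertible and:

[1] $3/(4M^2d)\le|K_{ij}|\le3M^2/d$ for every linked pair;

[2] $|K_{ij}|\le1/(d\ell^2)$ for every unlinked pair $i\neq j$.

**Lemma 3.** Suppose Assumptions 1–3 hold, and fix $\kappa\ge\ell^{c_0}$ with $\kappa\mu d\le\ell^{-c_0}$. With probability at least $1-N^{-2}$, there is a certificate with $\|W_\perp\|\le\ell^{c_0}/2$ whose constant $c$ depends only on $M$.

*Proofs.* See Appendix. □

Lemma 3 is the central step. On $\mathcal N_i$, we make $W$ close to

$$I-\frac{g_ig_i'}{\|g_i\|^2}+\frac{\mathbf 1\mathbf 1'}{d\beta_i}. \tag{5}$$

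This matrix, which has the form of a quasi-Newton update, is positive definite. It sends $g_i$ approximately to the constant vector $\mathbf 1/d$. Part [1] of Definition 2 then asks for the same value, $W_{ij}\approx1/d$, from both ends of every link.

The difficulty is that neighborhoods overlap. When $d\gg\sqrt N$, a typical pair of agents belongs to many of them. We add centered versions of the local matrices and show that their interference on any one neighborhood is small in spectral norm. An iteration then removes the remaining error.

### 3.4 Main Result

**Algorithm 1.**

*Step 1.* Compute $K=\Sigma^{-1}$. Declare $i\ne j$ linked if $|K_{ij}|\ge\ell^{-1}\max_{k\ne l}|K_{kl}|$.

*Step 2.* Solve (4) with these neighborhoods and $\kappa=\ell^{c_0}$.

*Step 3.* Set $\hat\sigma_i^2=1/(X_i)_{ii}$ and $\hat a_i=X_ie_i/(X_i)_{ii}$. With $\hat A$ and $\hat U$ formed from these, return $I-\hat A$, $\hat U$, and $\hat A\Sigma\hat A'-\hat U$.

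**Theorem 1.** Under Assumptions 1–3, with probability at least $1-1/N$ over the network, the program in Step 2 has a unique solution, and Algorithm 1 returns exactly $\Gamma$, $U$, and $\eta\eta'$. In particular, it recovers $R$, and it recovers $\eta$ up to rotation.

*Proof.* By Lemma 2, Step 1 finds exactly the linked pairs. Assumption 3 allows $\kappa=\ell^{c_0}$ in Lemma 3, so Lemma 1 shows that Step 2 returns $(X^0,L^0)$. Since $(a_i)_i=1$ and $A\Sigma A'=U+\eta\eta'$, Step 3 returns the parameters. □

### 3.5 Discussion of Identification

Algorithm 1 uses only $\Sigma$. It does not need $d$, $M$, $R$, or the link probabilities. Two parameter values at which it succeeds therefore cannot share a covariance matrix unless they have the same $(\Gamma,U,\eta\eta')$. Theorem 1 says that this single identified set has probability near one under every law satisfying our assumptions.

The program knows nothing about feedback, reciprocity, or the number of factors. It chooses between the two directions of each link and divides each reciprocal link into its two weights.

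## 4 Special Cases

### 4.1 The Linear-in-Means Model

Suppose each agent responds with a fixed coefficient $\beta\in(0,1)$ to the unweighted average of her peers. Let $G_{ij}=\beta/\bar d_i$ when $j$ is a peer of $i$, where $\bar d_i$ is her expected number of peers, and normalize the rows. If dyads are independent, the nomination probabilities are symmetric, and all $\bar d_i$ are of order $d$, then Assumption 1 holds. For Part [3], conjugating $\mathbb EG$ by $\operatorname{diag}(\bar d_i^{1/2})$ gives a symmetric matrix of norm $\beta$. The realized network may be directed. Under Assumptions 2 and 3, Theorem 1 recovers both $\beta$ and the peer sets.

### 4.2 Shocks to Unobserved Groups

Suppose agents belong to unobserved groups, each with at least $d\ell^{2c_0}$ members, and all members of a group receive a common shock in each period. These shocks may have any variances and any correlations across groups. Vectors in $\operatorname{col}(\eta)$ are then constant within groups, so Assumption 3[3] holds. Links may be concentrated within the same groups.

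Under the remaining assumptions, Theorem 1 thus separates the endogenous and correlated effects of Manski (1993) when neither the network nor the groups are observed. The number of factors can be as large as $N/(d\ell^{2c_0})$.

## 5 Estimation

### 5.1 A Convex Penalized Likelihood

We now observe $T$ periods and put $\hat\Sigma=T^{-1}\sum_ty_ty_t'$.

**Assumption 4.**

[1] The vectors $(f_t,u_t)$ are Gaussian, independent over time, and independent of the network.

[2] Each row of $\eta$ has norm at most $M$, and $\mu\le M/N$.

Part [2] implies $R\le M$. The tuning below uses $M$ and $d$, so it requires the order of magnitude of the degree. Define

$$\zeta=(d^3/T)^{1/4},\qquad\tau=\zeta/d,\qquad\kappa=\sqrt{N/d}+\tau N.$$

**Algorithm 2.**

*Step 1.* For each $j$, let $\hat k_j$ minimize $\|k\|_1$ subject to $\|\hat\Sigma k-e_j\|_\infty\le\ell/\sqrt T$. Declare $i<j$ linked if $|(\hat k_j)_i|\ge1/(2M^2d)$.

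*Step 2.* With these neighborhoods, minimize

$$\operatorname{tr}\big(\hat\Sigma K(X,L)\big)-\log\det K(X,L)+\tau J(X,L) \tag{6}$$

over decompositions with $0\prec K(X,L)\preceq4M^3I$ and $(X_i)_{ii}\in[1/M,M]$.

*Step 3.* Set $\hat\Gamma_{ij}=-(X_i)_{ij}/(X_i)_{ii}$ for $j\ne i$, and $\hat\Gamma_{ii}=0$.

Step 1 is the linear program of Cai, Liu and Luo (2011), which Ren and Zhou (2012) applied in the presence of latent variables. Step 2 is convex because $K(X,L)$ is linear in the unknowns.

### 5.2 How Many Periods Suffice

**Theorem 2.** There is an absolute constant $c_1$ such that, under Assumptions 1–4, each of the following holds with probability at least $1-1/N$.

[1] If $T\ge d^2\ell^3$, Step 1 finds exactly the linked pairs.

[2] If $T\ge d^3\ell^{c_1}$ and $d\le N\ell^{-c_1}$, every minimizer of (6) satisfies

$$\frac{\|\hat\Gamma-\Gamma\|_F^2}{\|\Gamma\|_F^2}\le\Big(\frac{d^3\ell^{c_1}}{T}\Big)^{1/4}.$$

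Moreover, declare that $j$ influences $i$ when $\hat\Gamma_{ij}\ge1/(2Md)$. The number of errors, divided by the number of nonzero entries of $\Gamma$, obeys the same bound.

*Proof.* See Appendix. □

### 5.3 How Many Periods Are Needed

The cubic dependence is unavoidable, even with no factors and known variances.

**Theorem 3.** Fix $\beta\in(0,1/4]$, and let $N$ be large and $\ell^2\le d\le N/4$. Let $R=0$ and $U=I$, with shocks as in Assumption 4[1]. Let $\Gamma=G$, where each dyad independently equals $(\beta/d,0)$ or $(0,\beta/d)$, each with probability $d/(N-1)$, and is zero otherwise.

[1] Given that a pair is linked, any rule for guessing its direction errs with probability at least
$$\tfrac12-C_0\beta^2\sqrt{T/d^3}-1/N,$$
where $C_0$ is absolute. This holds even if all other dyads are revealed.

[2] If $T/d^3\to0$, every estimator has $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\ge(\tfrac14-o(1))\,\mathbb E\|\Gamma\|_F^2$.

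*Proof.* See Appendix. □

This model satisfies Assumptions 1–4 with $M=1/\beta$ whenever $\ell^{c_0}\le d\le N\ell^{-c_0}/4$. Theorems 2 and 3 therefore determine the required panel length in our class up to a power of $\log N$.

## 6 Discussion

For the random networks studied here, outcome covariances determine who influences whom despite latent factors, and a convex program finds the answer. Under Assumption 4, the cost of doing without network data is a panel whose length is cubic in the degree, up to logarithms.

The results have limits. They are asymptotic, and the exponents $c_0$ and $c_1$ are large and have not been optimized. They do not cover bounded degrees, link probabilities bounded away from zero, negative peer effects, or dependence across dyads. The estimation theorem allows fewer factors than the identification theorem, and we do not claim that its exponent $1/4$ is optimal. We have not studied numerical performance. Lemma 1 is deterministic, however, so a certificate can be sought by semidefinite programming for any particular network.

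## A Proofs

### Lemma 1

Write $\langle Y,Z\rangle=\operatorname{tr}(Y'Z)$. For every decomposition, direct substitution gives

$$J(X,L)=\langle I-W,K(X,L)\rangle+s,\qquad s:=\sum_i\langle W-e_ie_i',X_i\rangle+\langle\kappa I-W,L\rangle. \tag{A.1}$$

By Definition 2[1], $(W-e_ie_i')a_i$ vanishes on $\mathcal N_i^+$. Let $\Psi_i=I-a_ie_i'$. If $x$ is supported on $\mathcal N_i^+$, then $\Psi_ix=x-x_ia_i$ is supported on $\mathcal N_i$, and

$$x'(W-e_ie_i')x=(\Psi_ix)'W(\Psi_ix)\ge c\|\Psi_ix\|^2.$$

Each $X_i$ is a sum of matrices $xx'$ with such $x$. Together with Definition 2[3], this gives

$$s\ge c\sum_it_i+\frac\kappa2\operatorname{tr}\big((I-\Pi)L\big),\qquad t_i:=\operatorname{tr}(\Psi_iX_i\Psi_i'). \tag{A.2}$$

The true decomposition has $s=0$, so it is optimal by (A.1).

Any other solution also has $s=0$. Hence $X_i=w_ia_ia_i'$ for some scalars $w_i$, and $L=\Pi L\Pi$. Feasibility gives $A'(\operatorname{diag}(w)-U^{-1})A=L-L^0$. The diagonal matrix $\operatorname{diag}(w)-U^{-1}$ thus has its range in $\operatorname{col}(U^{-1}\eta)$. That space contains no coordinate vector, since $\mu<1$. So the diagonal matrix is zero, and $L=L^0$. □

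### Conventions

Constants $C$ depend only on $M$. We write $x\lesssim y$ if $x\le\ell^ky$ for large $N$, where $k$ is an absolute exponent that does not depend on $c_0$. Put $\delta=\ell^{-c_0}$, so that

$$1/d\le\delta,\qquad p_{ij}\le\delta,\qquad\mu d\le\delta^2.$$

Only finitely many exponents $k$ arise in the proofs of Lemmas 2 and 3. We choose $c_0\ge 11$ so that $\ell^k\sqrt\delta\le\ell^{-2}$ for all of them. Assumptions 1 and 3 also imply $d\le N$.

**Two centered matrices.** Let $\pi_{ij}=\chi_{ij}+p_{ij}$, and define

$$\Phi^{1}_{ij}=\frac{G_{ij}-\mathbb EG_{ij}}{\sum_k\operatorname{Var}G_{ik}},\qquad\Phi^{2}_{ij}=\frac{\chi_{ij}-p_{ij}}{\sum_k(1-p_{ik})\mathbb EG_{ik}}.$$

The first denominator is at least $1/(Cd)$, because $\operatorname{Var}G_{ik}\ge(1-\delta)\mathbb EG_{ik}/(Md)$. Let $\Phi$ denote either matrix, with rows $\phi_i$. Then $\Phi_{ij}$ is a mean-zero function of $\omega_{ij}$, $|\Phi_{ij}|\le C\pi_{ij}$, and $\mathbb E\,g_i'\phi_i=1$.

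Let the columns of $V$ be an orthonormal basis of $\operatorname{col}(U^{-1}\eta)$. The rows of $V$ have norm at most $C\sqrt\mu$.

**A good event.** Let $\omega^*$ be an independent copy of the dyads, with link indicators $\chi^*$. Let $\mathcal E$ be the event that the following bounds hold for all indices and both choices of $\Phi$:

$$\sum_k\chi_{ik},\ \sum_k\chi^*_{ik}\le2Md,\qquad\sum_k\pi_{ik}\chi^*_{kj}\lesssim\delta d,\qquad\sum_k\pi_{ik}\pi_{kj}\lesssim\delta d\quad(i\ne j); \tag{A.3}$$

$$\|\Phi\|\lesssim\sqrt d,\qquad|g_i'\phi_i-1|\lesssim d^{-1/2},\qquad|g_i'\phi_l|\lesssim\sqrt{\delta/d}\quad(i\ne l); \tag{A.4}$$

$$|g_i'\mathbf 1-\beta_i|\lesssim d^{-1/2},\qquad\|G-\mathbb EG\|\lesssim d^{-1/2},\qquad\|V'(G-\mathbb EG)e_j\|\lesssim\sqrt{\mu/d}. \tag{A.5}$$

Each quantity is a sum of independent bounded terms. For example, $g_i'\phi_l$ has mean-zero terms bounded by $C/d$, with total variance at most $Cd^{-2}\sum_kp_{ik}p_{lk}\le C\delta/d$. The scalar and matrix Bernstein inequalities (Tropp, 2012, Theorem 1.6) give $\mathbb P(\mathcal E^c)\le\exp(-\ell^{10})$.

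Let $\bar A=I-\mathbb EG$, and let $\bar\Pi$ be the non-random projection onto $\operatorname{col}(\bar A'V)$. On $\mathcal E$, both $\|\Theta-I\|$ and $\|A-\bar A\|$ are $\lesssim d^{-1/2}$. The row and column sums of $\mathbb EG$ are at most $1$ and $M^2$, so $\|\mathbb EG\|\le M$. Hence the singular values of $A$ lie in $[1/(2M),2M]$, and $\|K\|,\|L^0\|\le4M^3$.

Also $\|V'\bar Ae_j\|\le C\sqrt\mu$ and $\|V'(A-\bar A)e_j\|\lesssim\sqrt{\mu/d}$. From $\Pi=A'V(V'AA'V)^{-1}V'A$ we obtain

$$\|\Pi e_j\|,\ \|\bar\Pi e_j\|\le C\sqrt\mu,\qquad|\Pi_{ij}|\le C\mu,\qquad\|(\Pi-\bar\Pi)e_j\|\lesssim\sqrt{\mu/d}. \tag{A.6}$$

### Lemma 2

On $\mathcal E$, the sum over $k$ in (3) is $\lesssim\delta/d$ by (A.3). Since $L^0=\Pi L^0\Pi$, (A.6) gives $|L^0_{ij}|\le C\mu\le\delta/d$. The first two terms of (3) vanish for unlinked pairs. For linked pairs neither is positive, and their sum has absolute value between $(1-o(1))/(M^2d)$ and $(2+o(1))M^2/d$. □

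### Auxiliary Results

A random variable has *degree* at most $k$ if it is a sum of bounded functions of at most $k$ dyads each. Degrees add under multiplication. They do not increase under $\mathbb E_{ij}$, the expectation over $\omega_{ij}$ alone. A matrix is *tame* if its entries have degree at most $\ell^6$ and are always bounded by $\exp(\ell^6)$.

We replace $A$ and $\Pi$ by tame approximations. If $\Theta=I$, put $\tilde\Theta=I$. Otherwise put $\tilde\Theta_{ii}=\sum_{0\le k\le\ell}(1-g_i'\mathbf 1/\beta_i)^k$. Define

$$\tilde A=I-\tilde\Theta G,\qquad Q=\Big(I-\frac{\tilde A'VV'\tilde A}{4M^2}\Big)^{\lceil\ell^2\rceil},\qquad P=I-Q.$$

On $\mathcal E$,

$$\|\tilde A-A\|+\|P-\Pi\|\le N^{-100}, \tag{A.7}$$

and (A.6) holds with $P$ in place of $\Pi$. Here we use that $\mu\ge1/N$ if $R\ge1$, while $P=\Pi=0$ if $R=0$. These matrices have degree $O(\ell^3)$ and size at most $\exp(C\ell^4)$. Our construction has $\lceil\ell\rceil$ rounds, each multiplying by boundedly many of them. Every matrix it produces is therefore tame.

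Let $q=2\lceil\ell\rceil$. Write $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$, and write $Z=O_q(x)$ if $\|Z\|_q\lesssim x$. Let $[Y]=\|\max_{ij}|Y_{ij}|\|_q$. We use two facts without further comment. First, $[Y]\le e\max_{ij}\|Y_{ij}\|_q$. Second, $\mathcal E^c$ contributes at most $\exp(-\ell^8)$ to the $L^q$ norms below. All bounds that we use exceed $\exp(-\ell^3)$, so this contribution is absorbed.

For a random matrix $Y$, define $\mathcal C(Y)$ to have zero diagonal and off-diagonal entries

$$\mathcal C(Y)_{ij}=\chi_{ij}Y_{ij}-(1-\chi_{ij})\frac{\mathbb E_{ij}[\chi_{ij}Y_{ij}]}{1-p_{ij}}.$$

This matrix agrees with $Y$ on linked pairs, and $\mathbb E_{ij}\,\mathcal C(Y)_{ij}=0$. The next lemma shows that it behaves like a matrix with independent entries, although each entry may depend on the whole network.

**Lemma A.1.** Let $Y$ be tame with $[Y]\le y$, and let $B=\mathcal C(Y)$. Let $c_{ij}$ be tame matrices of a common size, at most $N\times N$, such that $c_{ij}$ does not depend on $\omega_{ij}$. Suppose that on $\mathcal E$

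$$\Big\|\sum\chi^*_{ij}c_{ij}c_{ij}'\Big\|\le v^2,\qquad\Big\|\sum\chi^*_{ij}c_{ij}'c_{ij}\Big\|\le v^2,$$

where $vy\ge\exp(-\ell^3)$. Then $\sum_{i\ne j}B_{ij}c_{ij}=O_q(vy)$.

*Proof.* Treat the sums over $i<j$ and $i>j$ separately, and index terms by the dyad $e$. The variable $Z_e=B_ec_e$ has degree at most $k=\lceil3\ell^6\rceil$, and $\mathbb E_eZ_e=0$. Its Hoeffding decomposition is therefore $Z_e=\sum_{\mathcal A}Z_{e,\mathcal A}$, over sets $\mathcal A\ni e$ of at most $k$ dyads.

Let $Z_e^*$ be $Z_e$ with $\omega_e$ replaced by $\omega_e^*$, and let $Z^*=\sum_eZ_e^*$. Fix a set $\mathcal I$ of dyads. Condition $Z^*$ on $(\omega_e^*)_{e\in\mathcal I}$ and $(\omega_e)_{e\notin\mathcal I}$, a collection with the same law as $\omega$. Only components with $\mathcal A\cap\mathcal I=\{e\}$ survive. By Jensen's inequality,

$$\Big\|\sum_e\ \sum_{\mathcal A:\,\mathcal A\cap\mathcal I=\{e\}}Z_{e,\mathcal A}\Big\|_q\le\|Z^*\|_q.$$

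Average over sets $\mathcal I$ that contain each dyad independently with probability $t$. The polynomial

$$h(t)=\sum_{e,\mathcal A}t(1-t)^{|\mathcal A|-1}Z_{e,\mathcal A}$$

then satisfies $\|h(t)\|_q\le\|Z^*\|_q$ on $[0,1]$. By the Markov brothers' inequality, the derivative of a real polynomial of degree at most $k$ on $[0,1]$ is bounded by $2k^2$ times its supremum norm. This extends to normed spaces by duality. Since $h'(0)=\sum_eZ_e$, we get $\|\sum_eZ_e\|_q\le2k^2\|Z^*\|_q$.

Put $Y_e^\dagger=Y_e+\mathbb E_e[\chi_eY_e]/(1-p_e)$. Then $B_e=\chi_eY_e^\dagger-\mathbb E_e[\chi_eY_e^\dagger]$ and $\|Y_e^\dagger\|_q\le3y$. Given $\omega$, the $Z_e^*$ are independent and centered. Symmetrization with independent signs $\varepsilon_e$ gives

$$\|Z^*\|_q\le2\Big\|\sum_e\varepsilon_e\chi_e^*Y_e^{\dagger*}c_e\Big\|_q,$$

where $Y_e^{\dagger*}$ has the same law as $Y_e^\dagger$. For fixed matrices $m_e$ of this size, the matrix Khintchine inequality states that

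$$\Big\|\sum\varepsilon_em_e\Big\|_q\le C\sqrt q\,\max\Big\{\Big\|\sum m_em_e'\Big\|,\Big\|\sum m_e'm_e\Big\|\Big\}^{1/2}$$

(integrate the tail bound in Tropp, 2012, Theorem 1.5). On $\mathcal E$, the square root on the right is at most $v\max_e|Y_e^{\dagger*}|$, whose $L^q$ norm is at most $3e\,vy$. □

Taking $c_{ij}=e_ie_j'$ shows that $\mathcal C(Y)=O_q(\sqrt d\,y)$.

**Lemma A.2.** Let $Y$ be tame, with rows $Y_i$ and $[Y]\le b/d$, where $b\ge\exp(-\ell^2)$. Let $B=\mathcal C(Y)$, let $F$ be $\Phi'B+B'\Phi$ with its diagonal set to zero, and define

$$H=H(\Phi,Y)=F-\mathcal C(F).$$

Then:

[1] $H$ is symmetric, $H_S=0$, and $H=O_q(b)$;

[2] $[QHQ-H]\lesssim\delta b/d$;

[3] for $i\ne j$, $(GH)_{ij}=B_{ij}+(g_i'Y_i)\Phi_{ij}+O_q(\sqrt\delta\,b/d)$;

[4] on the block $\mathcal N_i\times\mathcal N_i$, $H=\phi_iY_i'+Y_i\phi_i'+O_q(\sqrt\delta\,b)$.

*Proof.* Each sum below is bounded by Lemma A.1, using (A.3) and (A.4). In every application, the exclusion of diagonal entries ensures that the coefficient does not depend on the dyad of the entry it multiplies.

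*Part [1].* Symmetry and $H_S=0$ follow from the definition. For $k\ne j$, the sum $\sum_l\Phi_{lk}B_{lj}$ has $v^2\lesssim\delta d$. Hence

$$[F]\lesssim b\sqrt{\delta/d},\qquad\mathcal C(F)=O_q(\sqrt\delta\,b). \tag{A.8}$$

Also $\|F\|\le4\|\Phi\|\|B\|=O_q(b)$.

*Part [2].* For a non-random unit vector $x$,

$$x'Fe_j=\sum_l\Big(\sum_{k\ne j}x_k\Phi_{lk}\Big)B_{lj}+\sum_l\sum_{k\ne j}x_k\Phi_{lj}B_{lk}.$$

Both sums have $v^2\lesssim d$, the first by the bound on $\|\Phi\|$ and the second by the degree bound. The sum $x'\mathcal C(F)e_j$ has $v\le1$. Thus $x'He_j=O_q(b/\sqrt d)$. By (A.6) and Part [1],

$$(PH)_{ij}=(\bar\Pi e_i)'He_j+\big((P-\bar\Pi)e_i\big)'He_j=O_q(\delta b/d),$$

because $\sqrt{\mu/d}\le\delta/d$. Finally, $|(PHP)_{ij}|\le C\mu\|H\|$ on $\mathcal E$, and $QHQ-H=-PH-HP+PHP$.

*Part [3].* We have

$$(GF)_{ij}=\sum_l\Big(\sum_{k\ne j}G_{ik}\Phi_{lk}\Big)B_{lj}+\sum_l\sum_{k\ne j}G_{ik}\Phi_{lj}B_{lk}.$$

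Since $B$ and $Y$ agree on linked pairs, the terms with $l=i$ equal

$$(g_i'\phi_i)B_{ij}+(g_i'Y_i)\Phi_{ij}-2G_{ij}\Phi_{ij}B_{ij}.$$

This is the stated main term up to $O_q(bd^{-3/2})$.

For $l\ne i$, the coefficients in the first sum are $g_i'\phi_l-G_{ij}\Phi_{lj}$, of size $\lesssim\sqrt{\delta/d}$. That sum has $v^2\lesssim\delta$. The second sum has

$$v^2\le Cd^{-2}\sum_{k,l}\pi_{ik}\chi^*_{kl}\pi_{lj}\lesssim\delta.$$

Lastly, $\sum_kG_{ik}\,\mathcal C(F)_{kj}$ has $v^2\lesssim\delta/d$, so it is $O_q(\delta b/d)$ by (A.8).

*Part [4].* By (A.8), it suffices to consider $F$. On the block, the contribution of row $l=i$ of $\Phi$ and $B$ is the stated main term, up to a diagonal matrix that is $O_q(b/d)$. The other rows contribute

$$\sum_{l\ne i}\sum_jB_{lj}c_{lj}\quad\text{plus its transpose},\qquad c_{lj}=\chi_{ij}\,\phi_l^{[j]}e_j',$$

where $\phi_l^{[j]}$ is $\phi_l$ restricted to $\mathcal N_i\setminus\{j\}$.

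By (A.3), $\|\phi_l^{[j]}\|^2\lesssim\delta d$. So $\sum\chi^*_{lj}c_{lj}'c_{lj}$ is diagonal with entries $\lesssim\delta d^2$. For a unit vector $x$ supported on $\mathcal N_i$,

$$\sum_{l\ne i,\,j}\chi^*_{lj}\chi_{ij}(x'\phi_l^{[j]})^2\le\sum_{l,j}\chi^*_{lj}\chi_{ij}\big(2(x'\phi_l)^2+Cx_j^2\big)\lesssim\delta d\,\|\Phi\|^2+d\lesssim\delta d^2.$$

Thus $v\lesssim\sqrt\delta\,d$, which proves the claim. □

### Lemma 3

For symmetric $Z$, let $\mathcal L(Z)=(\tilde AQZQ)_S$. On $\mathcal E$, the absolute row sums of $\tilde A$ are at most $2$. If $Z$ has absolute row sums at most $r$, then (A.6) shows that the entries of $QZQ-Z$ are at most $C\mu r$. This bound and Lemma A.2[2] allow us to drop $Q$ in Steps 1 and 2, within the stated errors.

**Step 1: An approximate right inverse.** Let $Y=Y_S$ be tame, with $[Y]\le b/d$ and $b\ge\exp(-\ell^2)$. Put

$$\check Y_{ij}=Y_{ij}-\tfrac12(g_i'Y_i)\Phi^1_{ij},\qquad\mathcal R(Y)=\operatorname{diag}(Y)-H(\Phi^1,\check Y).$$

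Then $[\check Y]\le Cb/d$. Write $H=H(\Phi^1,\check Y)$. Since $H_S=0$, we have $(-\tilde AH)_S=(\tilde\Theta GH)_S$, and $GH$ has zero diagonal. On linked pairs, Lemma A.2[3] gives

$$(GH)_{ij}=Y_{ij}+\tfrac12(g_i'Y_i)(1-g_i'\phi^1_i)\Phi^1_{ij}+O_q(\sqrt\delta\,b/d).$$

The entries of $\tilde A\operatorname{diag}(Y)-\operatorname{diag}(Y)$ are $O_q(b/d^2)$. By (A.4) and (A.5),

$$[Y-\mathcal L\mathcal R(Y)]\lesssim\sqrt\delta\,b/d,\qquad\mathcal R(Y)=O_q(b).$$

By the choice of $c_0$, the new residual is at most $b/(d\ell)$. Apply $\mathcal R$ to successive residuals $\lceil\ell\rceil$ times and add the results. The exponents are the same in every round, because all residuals are tame. We obtain a symmetric matrix $\mathcal R^+(Y)$ with

$$\mathcal R^+(Y)=O_q(b),\qquad[Y-\mathcal L\mathcal R^+(Y)]\le\ell^{-\ell}b/d. \tag{A.9}$$

**Step 2: A starting point.** Let $H_1=H(\Phi^1,-G/2)$ and $H_2=H(\Phi^2,\chi/(2d))$, and put

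$$W_0=I+\frac{\chi+\operatorname{diag}(\beta_i)}{d}+H_1+H_2.$$

The entries of $\mathbb Eg_i$ are at most $M\delta/d$. With (A.4), this shows that on $\mathcal E$, for $j\in\mathcal N_i$,

$$\big|\Phi^1_{ij}-G_{ij}/\|g_i\|^2\big|\lesssim\sqrt\delta,\qquad\big|\Phi^2_{ij}-1/\beta_i\big|\le C\delta. \tag{A.10}$$

By Lemma A.2[3], on linked pairs $(GH_1)_{ij}=-G_{ij}$ and $(GH_2)_{ij}=1/d$, up to $O_q(\sqrt\delta/d)$. By (A.3), $(G\chi)_{ij}\lesssim\delta$ for $i\ne j$. Up to the same error, therefore,

$$(\tilde AW_0)_{ij}=\frac1d-\Big(G_{ij}-G_{ij}+\frac1d\Big)=0\quad(j\in\mathcal N_i),\qquad(\tilde AW_0)_{ii}=1+\frac{\beta_i-g_i'\mathbf 1}{d}=1.$$

On $\mathcal E$, the entries of $\kappa\tilde AP$ are at most $C\kappa\mu\le C\delta/d$. Hence

$$Y^{(0)}:=I-\kappa(\tilde AP)_S-\mathcal L(W_0)\quad\text{satisfies}\quad[Y^{(0)}]\lesssim\sqrt\delta/d.$$

This matrix is tame, since $\kappa\le N$ if $R\ge1$ and $P=0$ otherwise. Put $W_1=W_0+\mathcal R^+(Y^{(0)})$. By (A.9), $W_1-W_0=O_q(\sqrt\delta)$.

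**Step 3: Exact equality.** For each ordered pair, including $i=j$, put $W^{ij}=\mathcal R^+((e_ie_j')_S)$, using $b=d$. By Markov's inequality, any one $L^q$ bound holds pointwise, up to a factor $e^5$, except with probability $N^{-10}$. We need $O(N^2)$ such bounds. So they all hold, together with $\mathcal E$, with probability at least $1-N^{-2}$. Work on this event.

Let $\mathcal L^0(Z)=(A(I-\Pi)Z(I-\Pi))_S$. By (A.7) and (A.9), the matrices

$$\mathcal L^0(W^{ij})-e_ie_j'\quad\big((i,j)\in S\big)\qquad\text{and}\qquad I-\kappa(A\Pi)_S-\mathcal L^0(W_1)$$

have entries at most $N^{-80}$ in absolute value. The map $z\mapsto\mathcal L^0(\sum z_{ij}W^{ij})$ on $\mathbb R^S$ is thus invertible, and its inverse has norm at most $2$ in the maximum norm. Since $\|W^{ij}\|\le N^2$, adding a suitable combination of the $W^{ij}$ to $W_1$ gives a symmetric $W_2$ with

$$\|W_2-W_1\|\le N^{-70},\qquad\mathcal L^0(W_2)=I-\kappa(A\Pi)_S.$$

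Define $W_\perp=(I-\Pi)W_2(I-\Pi)$ and $W=\kappa\Pi+W_\perp$. Definition 2[1] holds exactly. Also $\|W_\perp\|\le\|W_2\|\lesssim1$, so $\|W_\perp\|\le\ell^{c_0}/2\le\kappa/2$.

**Step 4: Positivity on neighborhoods.** Let $x$ be a unit vector supported on $\mathcal N_i$. By (A.6), $\|\Pi x\|\le C\sqrt{\mu d}\le C\delta$. By (A.3), the block of $\chi/d$ on $\mathcal N_i$ has norm $\lesssim\delta$. Lemma A.2[4] and (A.10) then show that the block of $W_2$ differs from (5) by $o(1)$ in norm.

Let $g=g_i/\|g_i\|$, let $h$ equal $1/\sqrt d$ on $\mathcal N_i$ and zero elsewhere, and write $x=tg+z$ with $z\perp g$. Since $\kappa\Pi\succeq0$ and $\beta_i\le1$,

$$x'Wx\ge\|z\|^2+(h'x)^2-o(1).$$

We have $\|h\|\le C$. Also $h'g\ge1/C$, because $g_i'\mathbf 1\ge1/(2M)$ and $\|g_i\|\le C/\sqrt d$. Hence $|t|\le C(|h'x|+\|z\|)$, and

$$1=t^2+\|z\|^2\le C\big(\|z\|^2+(h'x)^2\big).$$

This proves Definition 2[2]. □

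### Theorem 2

From here on, $c_0$ is fixed and may enter the exponents hidden in $\lesssim$. Condition on a network for which $\mathcal E$ holds. Write $y_t=\Lambda f_t+v_t$, where $\Lambda=A^{-1}\eta$ and $v_t=A^{-1}u_t$. The row sums of $\Gamma$ are at most $1-1/(2M)$, so the rows of $\Lambda$ have norm at most $C$. Also $\|\operatorname{Var}v_t\|\le C$. The sampling bounds below hold jointly with probability at least $1-N^{-2}$.

**Step 1: Finding the links.** The diagonal of $\Sigma$ is bounded, so $\max_{ij}|\hat\Sigma_{ij}-\Sigma_{ij}|\le C\sqrt{\ell/T}$. The absolute row and column sums of $A$ are bounded, and $|L^0_{ij}|\le C/N$. Hence $\|Ke_j\|_1\le C$.

It follows that $Ke_j$ is feasible in Step 1 of Algorithm 2. So $\|\hat k_j\|_1\le C$, and $\|\Sigma\hat k_j-e_j\|_\infty\le2\ell/\sqrt T$. Multiplying by $K$ gives $\|\hat k_j-Ke_j\|_\infty\le C\ell/\sqrt T$. This is $o(1/d)$ when $T\ge d^2\ell^3$, and the bounds of Lemma 2 prove Part [1].

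**Step 2: The basic inequality.** For large $c_1$, the conditions of Part [2] give $\kappa\ge\ell^{c_0}$ and $\kappa\mu d\le M(\sqrt{d/N}+\zeta)\le\ell^{-c_0}$. Lemma 3 therefore supplies a certificate $W$, except with probability $N^{-2}$.

The true decomposition is feasible in (6). A minimizer $(X,L)$ exists because the sublevel sets are compact. Put $\hat K=K(X,L)$, $\Delta=\hat K-K$, and

$$D=\operatorname{tr}(\Sigma\Delta)-\log\det(\Sigma\hat K).$$

Comparing objective values and using (A.1),

$$D+\tau s\le|\langle\hat\Sigma-\Sigma,\Delta\rangle|+\tau|\langle I-W,\Delta\rangle|. \tag{A.11}$$

Apply $x-1-\log x\ge(x-1)^2/(2(x+1))$ to the eigenvalues of $\Sigma^{1/2}\hat K\Sigma^{1/2}$. This gives

$$D\ge\tfrac12\operatorname{tr}\big(\Sigma^{1/2}\Delta(\hat K+K)^{-1}\Delta\Sigma^{1/2}\big)\ge\frac{\operatorname{tr}(\Delta\Sigma\Delta)}{16M^3}.$$

Since $\Sigma\succeq\Lambda\Lambda'$ and $\Sigma\succeq I/(4M^3)$,

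$$\|\Delta\|_F+\|\Delta\Lambda\|_F\le C\sqrt D. \tag{A.12}$$

**Step 3: What $s$ controls.** Let $w_i=(X_i)_{ii}\in[1/M,M]$ and $\hat a_i=X_ie_i/w_i$. Then $\Psi_iX_ie_i=w_i(\hat a_i-a_i)$. By Cauchy–Schwarz, $w_i\|\hat a_i-a_i\|^2\le t_i$. So (A.2) gives

$$\|\hat\Gamma-\Gamma\|_F^2\le Cs. \tag{A.13}$$

Next, $x-x_ie_i=\Psi_ix-x_i\gamma_i$ for every $x$, so $\operatorname{tr}X_i^\circ\le2t_i+2w_i\|\gamma_i\|^2$. Because $\hat K\succ0$, (A.6) also gives

$$\operatorname{tr}(\Pi L)\le\sum_i\operatorname{tr}(\Pi X_i)\le C\mu N+C\mu d\sum_i\operatorname{tr}X_i^\circ.$$

Using (A.2), $\mu N\le M$, and $\mu d\le1/\kappa$, we obtain

$$\sum_i\operatorname{tr}X_i^\circ\le C(s+N/d),\qquad\operatorname{tr}L\le C(1+s/\kappa). \tag{A.14}$$

The true decomposition satisfies these bounds with $s=0$.

**Step 4: Sampling error.** Write $\hat\Sigma-\Sigma=\Omega+\Lambda\Xi'+\Xi\Lambda'$, where

$$\Omega=\frac1T\sum_tv_tv_t'-\operatorname{Var}v_t,\qquad\Xi=\frac1T\sum_tv_tf_t'+\frac12\Lambda\Big(\frac1T\sum_tf_tf_t'-I_R\Big).$$

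The $NR$ entries of $\Xi$ have size $\lesssim T^{-1/2}\le\tau$. By (A.12), the two terms involving $\Xi$ contribute $\lesssim\tau\sqrt{ND}$ to (A.11).

Let $B$ be a fixed symmetric zero-one matrix with at most $m\le N$ ones per row, and let $\circ$ denote the entrywise product. Levina and Vershynin (2012, Theorem 2.1) show for Gaussian samples that

$$\mathbb E\|B\circ\Omega\|\le C\ell^3\big(\sqrt{m/T}+m/T\big)\|\operatorname{Var}v_t\|.$$

For independent centered vectors $Z_t$ in a normed space,

$$\Big\|\sum Z_t\Big\|_q\le Cq\Big(\mathbb E\Big\|\sum Z_t\Big\|+\big\|\max_t\|Z_t\|\big\|_q\Big)$$

(Ledoux and Talagrand, 1991, Theorem 6.20). Since $\|B\circ v_tv_t'\|\le m\|v_t\|_\infty^2$, the last term here is $\lesssim mT^{1/q-1}$. This is at most $em/T$ if $T\le N^2$, and at most $\sqrt{m/T}$ otherwise. Hence, except with probability $N^{-10}$,

$$\|B\circ\Omega\|\lesssim\sqrt{m/T}+m/T.$$

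Note that $\sqrt{d/T}=\zeta\tau$. So $\Omega_S$, and each block of $\Omega-\Omega_S$ on a set $\mathcal N_i$, has norm $\lesssim\zeta\tau$. Moreover,

$$\|\Omega-\Omega_S\|\lesssim\nu:=\zeta\tau\sqrt{N/d}+\zeta^2\tau^2N/d,\qquad\nu\le\min\{\zeta\tau\kappa,\ 2\tau^2N\}.$$

Outside $S$, the matrix $\Delta$ equals $\sum_i(X_i^\circ-X_i^{0\circ})-(L-L^0)$. Use (A.12) on $S$ and (A.14) outside it:

$$|\langle\Omega,\Delta\rangle|\lesssim\tau\sqrt{ND}+\zeta\tau(s+N/d)+\nu(1+s/\kappa)\lesssim\tau\sqrt{ND}+\zeta\tau s+\tau^2N.$$

**Step 5: Conclusion.** We have

$$I-W=\big(I-W_\perp-\sqrt{N/d}\,\Pi\big)-\tau N\,\Pi.$$

The matrix in parentheses has Frobenius norm $\lesssim\sqrt N$, and $|\langle\Pi,\Delta\rangle|\le4M^3R\le C$. So (A.11) becomes

$$D+\tau s\lesssim\tau\sqrt{ND}+\zeta\tau s+\tau^2N.$$

Since $\zeta\le\ell^{-c_1/4}$, the middle term is absorbed on the left when $c_1$ is large. Young's inequality then removes $D$ and gives $s\lesssim\tau N=\zeta N/d$.

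By (A.13), $\|\hat\Gamma-\Gamma\|_F^2\lesssim\zeta N/d$, while $\|\Gamma\|_F^2\ge N/(Cd)$. Each classification error adds at least $(3Md)^{-2}$ to $\|\hat\Gamma-\Gamma\|_F^2$, and $\Gamma$ has at least $Nd/C$ nonzero entries. Both ratios in Part [2] are therefore $\lesssim\zeta$. The hidden exponent does not depend on $c_1$, so taking $c_1$ large completes the proof. □

### Theorem 3

Fix $i\ne j$. Condition on their being linked, and reveal all other dyads. By Chernoff's bound, except with probability $1/N$, all in-degrees and out-degrees in the revealed network are at most $2d-1$. The two directions remain equally likely. Under either one, $\|\Gamma\|\le2\beta\le1/2$, so the two precision matrices $K_1,K_2$ have eigenvalues in $[1/4,9/4]$.

Let $w=\beta/d$, and let $g_i,g_j$ now denote rows of the revealed network, without this link. In (2), the first-order term $-w(e_ie_j'+e_je_i')$ is the same under both directions. What remains is

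$$K_1-K_2=w\big(g_ie_j'+e_jg_i'-g_je_i'-e_ig_j'\big)+w^2\big(e_je_j'-e_ie_i'\big).$$

Since $\|g_i\|^2,\|g_j\|^2\le2dw^2$, the quantity $\|K_1-K_2\|_F^2$ is at most an absolute multiple of $\beta^4/d^3$. Given the eigenvalue bounds, the Kullback–Leibler divergence between the two Gaussian panels is at most an absolute multiple of $T\beta^4/d^3$. Pinsker's inequality bounds their total variation distance by $2C_0\beta^2\sqrt{T/d^3}$. Any test errs with probability at least one half of one minus this distance, which proves Part [1].

For Part [2], guess the direction from the larger of $\hat\Gamma_{ij}$ and $\hat\Gamma_{ji}$. A wrong guess implies squared error at least $w^2/2$ on this dyad. By Part [1], the guess is wrong with probability at least $1/2-o(1)$. Each linked pair contributes $w^2$ to $\|\Gamma\|_F^2$, so summing over pairs proves the claim. □
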